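# De-biased sparse PCA: A short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janková and van de Geer showed that a de-biased sparse PCA estimator is asymptotically linear, with asymptotically normal entries, when the first loadings vector and the columns of the inverse Hessian of the risk have sparsity $o(\sqrt n/\log p)$. Their estimator is built from arbitrary stationary points of non-convex Lasso programs. We give a short, self-contained proof of this theorem, for the same estimator and with the same remainder. All random error terms are controlled by one inequality for bilinear forms of the sample covariance matrix, obtained by Maurey's sampling argument. In the norm supplied by that inequality, de-biasing is analysed like a Newton step in fixed dimension. The proof needs no nets, peeling or Karush–Kuhn–Tucker equations, and it gives a finite-sample bound.

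## 1 Introduction

### 1.1 Background and problem

Let $X^1,\dots,X^n$ be independent copies of a centred random vector in $\mathbb R^p$, $p\ge2$, with covariance matrix $\Sigma_0$, and let $\hat\Sigma=\frac1n\sum_i X^i(X^i)^T$. The first loadings vector $\beta_0$ is a leading eigenvector of $\Sigma_0$ whose squared length equals the largest eigenvalue. Its sample version is asymptotically normal for fixed $p$ (Anderson [1963]), but can be inconsistent when $p$ is comparable to $n$ (Johnstone and Lu [2009]). If $\beta_0$ is sparse, an $\ell_1$-penalty restores consistency, at the price of a bias that obstructs inference.

Janková and van de Geer [2018], henceforth JvdG, remove this bias by one Newton step, in which the Hessian is inverted by a nodewise Lasso. Their main result, Theorem 2, states that the corrected estimator is linear in $\hat\Sigma$ up to a remainder $o_P(n^{-1/2})$ in supremum norm, and that its entries are asymptotically normal. The difficulty is that all the programs involved may be non-convex, and the theorem covers any of their stationary points. The purpose of this paper is to prove that theorem by a short elementary argument.

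### 1.2 Outline of methodology, results and contributions

Put $W=\hat\Sigma-\Sigma_0$ and $\lambda_0=\sqrt{\log(2p)/n}$. For an integer $k\ge1$ define the norm
$$\|v\|_{(k)}=\big(\|v\|_2^2+\|v\|_1^2/k\big)^{1/2}.$$
With $\sigma$ the sub-Gaussian parameter of the data, consider the event
$$\mathcal E_k=\Big\{|u^TWv|\le4\sigma^2\lambda_0\sqrt k\,\|u\|_{(k)}\|v\|_{(k)}\ \text{ for all }u,v\in\mathbb R^p\Big\}.\tag{1}$$
The proof has three steps.

1. The event $\mathcal E_k$ is very likely (Lemma 3). Replacing $u$ and $v$ by independent unbiased random sparsifications leaves the mean of $u^TWv$ unchanged, so one finite union bound suffices.
2. Take $k$ at least as large as all the sparsities, and put $\delta=\lambda_0\sqrt k$. One deterministic lemma (Lemma 2) shows that the loadings estimator and all the nodewise estimators have error $O(\delta)$ in $\|\cdot\|_{(k)}$.
3. In this norm the true parameters have size $O(1)$ and the bilinear form $W$ has size $O(\delta)$. Each term of the remainder has two small factors, and so is $O(\delta^2)$.

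Apart from textbook inequalities, the only result used without proof is Lyapunov's central limit theorem.

### 1.3 Related literature

The estimator and its limit theorems are due to JvdG. Our numbering and comparisons refer to their arXiv version. They build on the de-biased Lasso of Zhang and Zhang [2014], van de Geer et al. [2014] and Javanmard and Montanari [2014].

Their proof of Theorem 2 passes through their Theorem 1 and eight lemmas. Its probabilistic part combines supremum-norm bounds, a covering bound for sparse vectors, a convex hull lemma and peeling. Its deterministic part argues that the nodewise solutions are interior points and then uses the Karush–Kuhn–Tucker (KKT) equations. We know of no other proof of the full theorem.

The closest later works are Elsener and van de Geer [2019] and Laha et al. [2021]. The first gives a general oracle inequality for stationary points, which covers the sparse PCA estimator before de-biasing. The second adapts the one-step correction and the nodewise Lasso to sparse canonical correlation analysis.

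Our tools also have precedents.

- Up to constants, the case $u=v$ of (1) is in Loh and Wainwright [2012], where it is proved with nets and convex hulls. The general case follows from it by polarization.
- Our direct proof of (1) uses Maurey's empirical method (Pisier [1981]). Oliveira [2016] uses such sampling for quadratic forms in his transfer principle.
- Lemma 2 is a version of the usual Lasso argument for stationary points, as in Loh and Wainwright [2015] and van de Geer [2016].
- Bellec et al. [2018] showed that the tuning of the Lasso need not depend on the confidence level. The same feature appears in Theorem 1.

What we add is the observation that (1), at two values of $k$, is the only deviation bound needed for estimation, inversion and de-biasing together.

### 1.4 Organization of the paper

Section 2 describes the population risk. Section 3 defines the estimator and states the results, which are discussed in Section 4. Section 5 contains all proofs.

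### 1.5 Notation

We write $e_j$ for the standard basis vectors and $\|\cdot\|_{\rm op}$ for the spectral norm. The number of non-zero entries of $v$ is $\|v\|_0$, and $v_S$ is the restriction of $v$ to an index set $S$. The symbol $\preceq$ denotes the positive semi-definite order, and $\rightsquigarrow$ denotes convergence in distribution. Limits are taken as $n\to\infty$; both $p$ and the law of $X^1$ may depend on $n$.

## 2 Preliminaries

### 2.1 Landscape of the population risk

Let $\phi_1^2>\phi_2^2$ be the two largest eigenvalues of $\Sigma_0$, so that $\|\beta_0\|_2=\phi_1$, and let $\rho=\phi_1-\phi_2$. The population and empirical risks are
$$R(\beta)=\tfrac14\|\Sigma_0-\beta\beta^T\|_F^2,\qquad R_n(\beta)=\tfrac14\|\hat\Sigma-\beta\beta^T\|_F^2 .$$
Their gradients and Hessians are
$$\begin{aligned}\dot R(\beta)&=\|\beta\|_2^2\beta-\Sigma_0\beta,&\dot R_n(\beta)&=\dot R(\beta)-W\beta,\\ \ddot R(\beta)&=\|\beta\|_2^2I+2\beta\beta^T-\Sigma_0,\qquad&\ddot R_n(\beta)&=\ddot R(\beta)-W.\end{aligned}\tag{2}$$
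In particular $\dot R(\beta_0)=0$. For $0<\eta<\rho/3$, put
$$\mathcal B=\{\beta:\|\beta-\beta_0\|_2\le\eta\},\qquad\kappa=(\phi_1+\phi_2)(\rho-3\eta),\qquad H=\ddot R(\beta_0).$$
The first part of the next lemma is a variant of Lemma 12.7 in van de Geer [2016].

**Lemma 1.** *For every $\beta\in\mathcal B$,*
$$\ddot R(\beta)\succeq\kappa I\qquad\text{and}\qquad\|\ddot R(\beta)-H\|_{\rm op}\le7\phi_1\|\beta-\beta_0\|_2 .$$

### 2.2 The inverse Hessian

Let $\Theta_0=H^{-1}$, with columns $\Theta_j^0$. Put $\tau_j^2=1/\Theta^0_{jj}$ and $\Gamma_j^0=\tau_j^2\Theta_j^0$. Since $\kappa I\preceq H\preceq3\phi_1^2I$, we have
$$H\Gamma_j^0=\tau_j^2e_j,\qquad\kappa\le\tau_j^2=(\Gamma_j^0)^TH\Gamma_j^0\le3\phi_1^2,\qquad\|\Theta_j^0\|_2\le1/\kappa.\tag{3}$$

For $\gamma\in\mathbb R^{p-1}$, let $\Gamma_j(\gamma)\in\mathbb R^p$ have $j$-th entry $1$ and remaining entries $-\gamma$. Define $\gamma_j^0$ by $\Gamma_j^0=\Gamma_j(\gamma_j^0)$. By (3), it minimizes $\Gamma_j(\gamma)^TH\Gamma_j(\gamma)$. The sparsity parameters are
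$$s=\|\beta_0\|_0,\qquad s_j=\|\gamma_j^0\|_0,\qquad m=\max\{s,\,s_1+1,\dots,s_p+1\}.$$

## 3 Main results

### 3.1 Methodology and de-biasing

Consider minimizing $f(x)+\lambda\|x\|_1$ over a convex set. A feasible point $\hat x$ is *stationary* if, for some subgradient $z$ of $\|\cdot\|_1$ at $\hat x$, we have $(\dot f(\hat x)+\lambda z)^T(x-\hat x)\ge0$ for all feasible $x$. We use only the following immediate consequence, the two point inequality of van de Geer [2016]:
$$\dot f(\hat x)^T(\hat x-x)\le\lambda(\|x\|_1-\|\hat x\|_1)\qquad\text{for all feasible }x.\tag{4}$$

The procedure analysed by JvdG is as follows.

**Algorithm 1. De-biased sparse PCA**

1. Let $\hat\beta$ be any stationary point of $R_n(\beta)+\lambda\|\beta\|_1$ over $\{\beta\in\mathcal B:\|\beta\|_1\le T\}$.
2. For each $j$, let $\hat\gamma_j$ be any stationary point of $\Gamma_j(\gamma)^T\ddot R_n(\hat\beta)\Gamma_j(\gamma)+\lambda_j\|\gamma\|_1$ over $\{\|\gamma\|_1\le T_j\}$. Set
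$$\hat\Gamma_j=\Gamma_j(\hat\gamma_j),\qquad\hat\tau_j^2=\hat\Gamma_j^T\ddot R_n(\hat\beta)\hat\Gamma_j+\tfrac12\lambda_j\|\hat\gamma_j\|_1,\qquad\hat\Theta_j=\hat\Gamma_j/\hat\tau_j^2 .$$
3. With $\hat\Theta=[\hat\Theta_1,\dots,\hat\Theta_p]$, return
$$\hat b=\hat\beta-\hat\Theta^T\dot R_n(\hat\beta),\qquad\hat\Lambda=\|\hat\beta\|_2^2-2\hat\beta^T\hat\Theta^T\dot R_n(\hat\beta).$$

If some $\hat\tau_j^2$ vanishes, the output may be defined arbitrarily. This does not happen on the events used below.

### 3.2 Theoretical results

Throughout, $\sigma,c,C_T,C_\lambda$ are fixed positive constants.

**Condition 1** (Sub-Gaussian design and eigenvalue gap). *For all unit vectors $a$, $\mathbb E\exp\{(a^TX^1)^2/\sigma^2\}\le2$. Moreover $\rho-3\eta\ge c$.*

Since $1+x\le e^x$, the first requirement gives $\phi_1\le\sigma$, so no separate bound on $\phi_1$ has to be assumed. Thus
$$c^2\le\kappa\le\phi_1^2\le\sigma^2.\tag{5}$$

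**Condition 2** (Tuning). *With $L=32\sigma^2C_T/\kappa$, and for all $j$,*
$$\begin{aligned}\|\beta_0\|_1&\le T\le C_T/\lambda_0,\qquad&8\sigma^2(\|\beta_0\|_2+L)\lambda_0&\le\lambda\le C_\lambda\lambda_0,\\ \|\gamma_j^0\|_1&\le T_j\le C_T/\lambda_0,&16\sigma^2(\|\Gamma_j^0\|_2+L)\lambda_0&\le\lambda_j\le C_\lambda\lambda_0 .\end{aligned}$$

By (3) and (5), the lower bounds on $\lambda$ and $\lambda_j$ are bounded multiples of $\lambda_0$. Condition 2 is therefore an explicit form of the suitable tuning $\lambda\asymp\lambda_j\asymp\lambda_0$ assumed by JvdG. They take $C_T$ small, and once $L\le1$ the lower bounds in their Theorem 1 and Lemma 4 imply ours. Here $C_T$ may be any constant.

Define the remainder by
$$\hat b-\beta_0=-\Theta_0\dot R_n(\beta_0)+\mathrm{rem}.\tag{6}$$
We first state a finite-sample result.

**Theorem 1.** *Assume Conditions 1 and 2. There are $c_0,C>0$, depending only on $\sigma,c,C_T,C_\lambda$, with the following property. Let $k\ge m$ be an integer with $\delta:=\lambda_0\sqrt k\le c_0$. Then, with probability at least $1-2(2p)^{-2k}$, simultaneously for all choices of the stationary points,*

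*(a) $\|\hat\beta-\beta_0\|_{(k)}\le C\delta$;*

*(b) $\max_j\|\hat\Theta_j-\Theta_j^0\|_{(k)}\le C\delta$;*

*(c) $\|\mathrm{rem}\|_\infty\le C\delta^2$.*

The next statement is the main theorem of JvdG.

**Theorem 2.** *Assume Conditions 1 and 2, and suppose that $s$ and $\max_js_j$ are $o(\sqrt n/\log p)$. Then the remainder in (6) satisfies*
$$\|\mathrm{rem}\|_\infty=\mathcal O_P\Big(\max_j\max(s,s_j)\,\frac{\log(2p)}n\Big)=o_P(n^{-1/2}).$$
*Let $\sigma_j^2=n\operatorname{var}\big((\Theta_j^0)^T\hat\Sigma\beta_0\big)$. For any $j$ with $1/\sigma_j^2=\mathcal O(1)$,*
$$\sqrt n\,(\hat b_j-\beta_j^0)/\sigma_j\rightsquigarrow\mathcal N(0,1).$$

Their result on the largest eigenvalue follows in a few more lines.

**Theorem 3.** *Assume Conditions 1 and 2 and $m^{3/2}=o(\sqrt n/\log p)$. Then*
$$\hat\Lambda-\phi_1^2=-2\beta_0^T\Theta_0\dot R_n(\beta_0)+\mathcal O_P(m^{3/2}\lambda_0^2).$$
*If $\sigma_\Lambda^2=4n\operatorname{var}(\beta_0^T\Theta_0\hat\Sigma\beta_0)$ satisfies $1/\sigma_\Lambda^2=\mathcal O(1)$, then $\sqrt n(\hat\Lambda-\phi_1^2)/\sigma_\Lambda\rightsquigarrow\mathcal N(0,1)$.*

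JvdG leave the non-degeneracy of $\sigma_\Lambda$ implicit. Some such assumption is needed, since $\sigma_\Lambda=0$ when $|\beta_0^TX^1|$ is constant.

## 4 Discussion

Stationarity enters the proof only through (4), evaluated at the true parameter. Boundary points therefore need no separate treatment, and $T_j=\|\gamma_j^0\|_1$ is allowed. By contrast, deducing interiority from an oracle inequality requires some room between these two numbers.

For the same reason, $\mathcal B$ may be replaced in Algorithm 1 by a data-dependent convex set, on the event that this set contains $\beta_0$ and lies in $\mathcal B$. An example is the ball of radius $\eta/2$ around a pilot estimator whose error is at most $\eta/2$.

The integer $k$ is a parameter of the analysis only. Increasing it raises the confidence level without changing the estimator, so Theorem 2 holds whether or not $p\to\infty$. Finally, the bound for a single entry $\mathrm{rem}_j$ uses only $k\ge\max(s,s_j+1)$, so the other columns of $\Theta_0$ need not be sparse for inference on $\beta_j^0$.

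## 5 Proofs

### 5.1 Proofs for Section 2

*Proof of Lemma 1.* For a unit vector $v$,
$$v^T\Sigma_0v\le\phi_2^2+(\beta_0^Tv)^2\le\phi_2^2+2(\beta^Tv)^2+2\eta^2 .$$
Since $\eta\le\phi_1/3$, it follows from (2) that
$$v^T\ddot R(\beta)v\ge(\phi_1-\eta)^2-\phi_2^2-2\eta^2=(\phi_1+\phi_2)\rho-(2\phi_1+\eta)\eta\ge\kappa .$$
For the second claim, both $\big|\|\beta\|_2^2-\|\beta_0\|_2^2\big|$ and $\|\beta\beta^T-\beta_0\beta_0^T\|_{\rm op}$ are at most $(2\phi_1+\eta)\|\beta-\beta_0\|_2$. ∎

### 5.2 Proofs for Section 3.2

Write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\sigma,c,C_T,C_\lambda$. Take $c_0\le c^2/(8\sigma^2)$, let $k$ and $\delta$ be as in Theorem 1, and set
$$K=\big\lfloor\kappa^2/(8\sigma^2\lambda_0)^2\big\rfloor .$$
By (5), $1\le k\le K$ and $\delta\le\lambda_0\sqrt K\le1/8$. Since $K\ge1$, we also have $\sqrt K\ge\kappa/(16\sigma^2\lambda_0)$. Hence
$$4\sigma^2\lambda_0\sqrt K\le\kappa/2,\qquad2C_T/\lambda_0\le L\sqrt K.\tag{7}$$
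By Lemma 3 in Section 5.3, the event $\mathcal E_k\cap\mathcal E_K$ has probability at least $1-2(2p)^{-2k}$. We prove Theorem 1 deterministically on this event.

If $\|v\|_0\le k$, then $\|v\|_{(k)}\le\sqrt2\|v\|_2$ by the Cauchy–Schwarz inequality. So (3) and (5) give
$$\|\beta_0\|_{(k)},\ \|\Gamma_j^0\|_{(k)},\ \|\Theta_j^0\|_{(k)}\lesssim1.\tag{8}$$

#### 5.2.1 Oracle inequalities

**Lemma 2.** *Let $\theta$ and $\hat\theta=\theta+d$ be vectors with $\|\theta\|_0\le k$ and $\|d\|_1\le2C_T/\lambda_0$. Let $8\sigma^2(\|\theta\|_2+L)\lambda_0\le\mu\le C_\lambda\lambda_0$ and $0\le\varepsilon\lesssim\delta$. On $\mathcal E_k\cap\mathcal E_K$, the inequality*
$$\kappa\|d\|_2^2\le d^TW\hat\theta+\mu(\|\theta\|_1-\|\hat\theta\|_1)+\varepsilon\|d\|_2\tag{9}$$
*implies $\|d\|_{(k)}\lesssim\delta$.*

*Proof.* On $\mathcal E_k$, since $4\sqrt2\le6$,
$$d^TW\theta\le6\sigma^2\lambda_0\|\theta\|_2\big(\sqrt k\|d\|_2+\|d\|_1\big).$$
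On $\mathcal E_K$, by (7),
$$d^TWd\le4\sigma^2\lambda_0\big(\sqrt K\|d\|_2^2+\|d\|_1^2/\sqrt K\big)\le\tfrac\kappa2\|d\|_2^2+4\sigma^2\lambda_0L\|d\|_1 .$$
Adding these bounds gives
$$d^TW\hat\theta\le\tfrac\kappa2\|d\|_2^2+\tfrac34\mu\big(\sqrt k\|d\|_2+\|d\|_1\big).$$
With $S$ the support of $\theta$, we also have
$$\|\theta\|_1-\|\hat\theta\|_1\le\|d_S\|_1-\|d_{S^c}\|_1\le2\sqrt k\|d\|_2-\|d\|_1 .$$
Substituting the last two bounds into (9) yields
$$\tfrac\kappa2\|d\|_2^2+\tfrac\mu4\|d\|_1\le(3\mu\sqrt k+\varepsilon)\|d\|_2\lesssim\delta\|d\|_2 .$$
Hence $\|d\|_2\lesssim\delta$. Since $\lambda_0\lesssim\mu$, it follows that $\|d\|_1\lesssim\delta^2/\lambda_0=\sqrt k\,\delta$. ∎

*Proof of Theorem 1(a).* Let $\Delta=\hat\beta-\beta_0$ and $\bar H=\int_0^1\ddot R(\beta_0+r\Delta)\,dr$. By (2) and $\dot R(\beta_0)=0$,
$$\dot R_n(\hat\beta)=\bar H\Delta-W\hat\beta.\tag{10}$$
Lemma 1 gives $\bar H\succeq\kappa I$. So (4) at the feasible point $\beta_0$ implies (9) with $(\theta,\hat\theta,\mu,\varepsilon)=(\beta_0,\hat\beta,\lambda,0)$. As $\|\Delta\|_1\le2T$, Lemma 2 gives $\|\Delta\|_{(k)}\lesssim\delta$. ∎

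*Proof of Theorem 1(b).* Put $\hat H=\ddot R(\hat\beta)$. By part (a) and Lemma 1,
$$\|\hat H-H\|_{\rm op}\lesssim\delta,\qquad\|\bar H-H\|_{\rm op}\lesssim\delta.\tag{11}$$
Fix $j$ and let $d=\hat\Gamma_j-\Gamma_j^0$, so that $\|d\|_1\le2T_j$. Inequality (4) for the nodewise program, at the feasible point $\gamma_j^0$, reads
$$d^T(\hat H-W)\hat\Gamma_j\le\tfrac12\lambda_j\big(\|\Gamma_j^0\|_1-\|\hat\Gamma_j\|_1\big).$$
The $j$-th entry of $d$ is zero, so $d^TH\Gamma_j^0=0$ by (3). Therefore
$$d^T\hat H\hat\Gamma_j=d^T\hat Hd+d^T(\hat H-H)\Gamma_j^0\ge\kappa\|d\|_2^2-\varepsilon\|d\|_2,$$
where $\varepsilon=\|(\hat H-H)\Gamma_j^0\|_2\lesssim\delta$. Thus (9) holds with $(\theta,\hat\theta,\mu)=(\Gamma_j^0,\hat\Gamma_j,\lambda_j/2)$. Lemma 2 and (8) give $\|\hat\Gamma_j-\Gamma_j^0\|_{(k)}\lesssim\delta$ and $\|\hat\Gamma_j\|_{(k)}\lesssim1$.

Next,
$$\hat\tau_j^2-\tau_j^2=\big[\hat\Gamma_j^T\hat H\hat\Gamma_j-(\Gamma_j^0)^TH\Gamma_j^0\big]-\hat\Gamma_j^TW\hat\Gamma_j+\tfrac12\lambda_j\|\hat\gamma_j\|_1 .$$
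Each of the three terms is $\lesssim\delta$ in absolute value. In the bracket, corresponding factors are bounded and differ by $\lesssim\delta$ in Euclidean or spectral norm. The second term is bounded by (1). For the third, use $\|\hat\gamma_j\|_1\le\sqrt k\|\hat\Gamma_j\|_{(k)}$.

None of the implied constants depends on $c_0$. Since $\tau_j^2\ge\kappa$, we may therefore choose $c_0$ so small that $\hat\tau_j^2\ge\kappa/2$ for all $j$. Then
$$\|\hat\Theta_j-\Theta_j^0\|_{(k)}\le\frac{\|\hat\Gamma_j-\Gamma_j^0\|_{(k)}}{\hat\tau_j^2}+\frac{|\hat\tau_j^2-\tau_j^2|}{\hat\tau_j^2\,\tau_j^2}\,\|\Gamma_j^0\|_{(k)}\lesssim\delta .\qquad∎$$

#### 5.2.2 Asymptotic normality

*Proof of Theorem 1(c).* From (10), $\dot R_n(\beta_0)=-W\beta_0$ and $H\Theta_j^0=e_j$, we obtain the identity
$$\mathrm{rem}_j=(H\Theta_j^0-\bar H\hat\Theta_j)^T\Delta+(\hat\Theta_j-\Theta_j^0)^TW\hat\beta+(\Theta_j^0)^TW\Delta .$$
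By (a), (b) and (11), the first term is an inner product of two vectors of Euclidean length $\lesssim\delta$. Each of the other two terms has the form $u^TWv$ with $\|u\|_{(k)}\|v\|_{(k)}\lesssim\delta$, by (a), (b) and (8). Inequality (1) supplies a second factor $\delta$. Hence $|\mathrm{rem}_j|\lesssim\delta^2$ for all $j$. ∎

*Proof of Theorem 2.* The sparsity assumption says that $m\lambda_0^2=o(n^{-1/2})$. For any fixed integer $M\ge1$, Theorem 1 therefore applies with $k=Mm$ once $n$ is large, and gives
$$\mathbb P\big(\|\mathrm{rem}\|_\infty>CMm\lambda_0^2\big)\le2\cdot16^{-M}.$$
As $M$ is arbitrary and $m\le2\max_j\max(s,s_j)$, this proves the bound on the remainder.

By (6),
$$\sqrt n(\hat b_j-\beta_j^0)=\frac1{\sqrt n}\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)+o_P(1),\qquad\xi_i=\big((\Theta_j^0)^TX^i\big)\big(\beta_0^TX^i\big).$$
The $\xi_i$ are independent and identically distributed with variance $\sigma_j^2$. Condition 1 and (8) give $\mathbb E\xi_i^4\lesssim1$. The Lyapunov ratio is thus $\lesssim1/(n\sigma_j^4)\to0$. Lyapunov's theorem and $1/\sigma_j=\mathcal O(1)$ give the normal limit. ∎

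*Proof of Theorem 3.* Since $\hat\Lambda=2\hat\beta^T\hat b-\|\hat\beta\|_2^2$,
$$\begin{aligned}\hat\Lambda-\phi_1^2&=2\hat\beta^T(\hat b-\beta_0)-\|\Delta\|_2^2\\&=2\beta_0^T\Theta_0W\beta_0+\big[2\Delta^T\Theta_0W\beta_0+2\hat\beta^T\mathrm{rem}-\|\Delta\|_2^2\big].\end{aligned}$$
On $\mathcal E_k\cap\mathcal E_K$ we have $\|\Theta_0W\beta_0\|_\infty\lesssim\delta$ by (1) and (8). We also have $\|\Delta\|_1\lesssim\sqrt k\,\delta$, $\|\hat\beta\|_1\lesssim\sqrt k$ and $\|\mathrm{rem}\|_\infty\lesssim\delta^2$. So the bracket is $\lesssim\sqrt k\,\delta^2=k^{3/2}\lambda_0^2$ in absolute value. We conclude as in Theorem 2, with the bounded vector $2\Theta_0\beta_0$ in place of $\Theta_j^0$. ∎

### 5.3 Probabilistic bound for the empirical process

**Lemma 3.** *Assume Condition 1. For every integer $k\ge1$ with $\lambda_0\sqrt k\le1/2$,*
$$\mathbb P(\mathcal E_k)\ge1-(2p)^{-2k}.$$

*Proof.* Put $t=2\lambda_0\sqrt k\le1$. For unit vectors $a,b$, let $Y=(a^TX^1)(b^TX^1)/\sigma^2$. By $|xy|\le(x^2+y^2)/2$ and convexity of the exponential, $\mathbb Ee^{|Y|}\le2$. Expanding the exponential,
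$$\mathbb Ee^{tY}\le1+t\,\mathbb EY+t^2\,\mathbb E(e^{|Y|}-1)\le e^{t\mathbb EY+t^2}.$$
Now $a^TWb/\sigma^2$ is the average of $n$ independent copies of $Y-\mathbb EY$. Markov's inequality and homogeneity give, for all fixed $a,b\in\mathbb R^p$,
$$\mathbb P\big(a^TWb>2\sigma^2t\|a\|_2\|b\|_2\big)\le e^{nt^2-2nt^2}=(2p)^{-4k}.$$
Let $G$ be the set of averages of $k$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetitions allowed. Then $|G|\le(2p)^k$. By the union bound, with probability at least $1-(2p)^{-2k}$,
$$a^TWb\le2\sigma^2t\|a\|_2\|b\|_2\qquad\text{for all }a,b\in G.\tag{12}$$

Fix a sample satisfying (12). To verify (1), we may assume $\|u\|_1=\|v\|_1=1$. Let $U$ be the average of $k$ independent random vectors, each equal to $\operatorname{sign}(u_i)e_i$ with probability $|u_i|$. Construct $V$ from $v$ in the same way, independently of $U$, and write $\mathbb E'$ for expectation over $U$ and $V$. Then $U\in G$, $\mathbb E'U=u$, and
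$$\mathbb E'\|U\|_2^2=\|u\|_2^2+\frac{1-\|u\|_2^2}k\le\|u\|_{(k)}^2 .$$
The same holds for $V$ and $v$. By independence, (12) and Jensen's inequality,
$$u^TWv=\mathbb E'[U^TWV]\le2\sigma^2t\;\mathbb E'\|U\|_2\;\mathbb E'\|V\|_2\le4\sigma^2\lambda_0\sqrt k\,\|u\|_{(k)}\|v\|_{(k)} .$$
Replacing $u$ by $-u$ completes the proof. ∎
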